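# Optimal Multivariate Discretization for Naïve Bayes without Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a cut point is useful to a naïve Bayesian classifier depends on the values of all other attributes. This dependence has stood in the way of both exact pruning of cut points and exact multivariate discretization. We study the two tasks for classifiers whose probabilities are relative frequencies in a sample of $m$ examples.

For two classes and any number of attributes, we find in polynomial time the unique coarsest discretization that changes no prediction. The running time contains a factor $m^2$, whose exponent is optimal under the Strong Exponential Time Hypothesis.

We then bound the number of cut points and minimize the error as estimated by the naïve Bayesian model. For two classes and a fixed number of attributes, this takes time $2^{O(m^{2/3})}$, whereas exhaustive search can take time $2^{\Theta(m)}$. Under the Exponential Time Hypothesis, time $2^{o(m^{2/3})}$ is impossible already for two attributes.

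## 1 Introduction

Continuous attributes are often divided into intervals before Naïve Bayes is trained. Most methods divide each attribute separately, although the classifier combines all attributes in every prediction.

Elomaa and Rousu [10] analyzed the joint choice of cut points. They proved that both the decision boundaries and the error-minimizing cut points of Naïve Bayes can be found among the *segment borders*, the places where the relative class distribution changes. Their analysis ends at two obstacles. First, a segment border need not be a decision boundary, and checking whether it is one appears to require exponentially many value combinations of the other attributes. Second, they see no way to an optimal multivariate discretization other than trying all subsets of the segment borders.

In this paper we show that neither search is necessary. For two classes, the borders at which the prediction ever changes can be listed exactly in polynomial time, and they form the coarsest discretization that preserves the classifier. The pairwise pruning criterion of [10] can be checked over all value combinations in polynomial time for any number of classes. Under the Strong Exponential Time Hypothesis (SETH), neither test can be done in linear time.

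Our main result concerns a bounded number of cut points, with the error estimated by the model as in [10, Theorem 2]. For two classes and any fixed number of attributes, at least two, the time needed for exact optimization on $m$ examples is

$$2^{\Theta(m^{2/3})},$$

where the lower bound assumes the Exponential Time Hypothesis (ETH). The upper bound holds because the error depends on a discretization only through one convex lattice polygon per attribute. The lower bound stores one clause of a formula between each pair of neighboring fractions in a suitable family.

Sect. 2 fixes the notation and Sect. 3 reviews earlier work. In Sect. 4 we identify the decision boundaries. Sect. 5 proves the two bounds for optimal discretization, and Sect. 6 lists the remaining questions.

## 2 Naïve Bayes on Discretized Data

The sample has $m$ examples, numerical attributes $A_1,\dots,A_n$, and classes $1,\dots,c$. Class $y$ has $m_y>0$ examples. The range of each attribute is divided into nonempty *bins*, one for each observed value. Any other initial division into nonempty intervals would serve as well. Let $S$ be the total number of bins.

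A *discretization* $D$ is a set of borders between adjacent bins, called its cut points. It divides each range into intervals and the input space into *cells*. A product of single bins is an *atom*. A *context* for $A_i$ is a choice of one bin from every other attribute.

Let $N_y(V)$ be the number of examples of class $y$ in an interval $V$. The *score* of $y$ in the cell $Z=V_1\times\dots\times V_n$ is

$$\widehat P(y\cap Z)=\frac{m_y}{m}\prod_{i=1}^n\frac{N_y(V_i)}{m_y}. \tag{1}$$

Naïve Bayes predicts the class with the highest score, and ties go to the smallest index. By (1), the score of a cell is the sum of the scores of its atoms. The *estimated error* of $D$ is

$$\operatorname{err}(D)=1-\sum_{Z}\max_y\widehat P(y\cap Z), \tag{2}$$

where $Z$ ranges over the cells of $D$. This is the objective of [10, Theorem 2], summed over all cells. It equals the training error if the attributes are conditionally independent in the sample, but not in general.

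In *optimal discretization* we are given the sample and an integer $k$, and must minimize $\operatorname{err}(D)$ subject to $|D|\le k$.

## 3 Earlier Work on Optimal Discretization

For one attribute, Fayyad and Irani [11] showed that entropy-minimizing cuts avoid class-uniform stretches of the data. Elomaa and Rousu [9] extended this to other evaluation functions and to multiway splits, which can be optimized by dynamic programming.

Multivariate work has concentrated on separating the training examples of different classes by few axis-parallel lines. In the plane this problem is NP-hard [8], can be approximated within a factor of two [6], and is fixed-parameter tractable [18]. Kozma and Tan [17] study exact algorithms for it. Rousu's hardness result for Naïve Bayes [19], as presented in [10], also goes through consistent separation.

Such problems depend on how attribute values are paired in the examples, whereas (2) depends only on the class counts of the bins. Their hardness therefore does not transfer to (2). Likewise, the hardness of two-sensor detection proved by Tsitsiklis and Athans [20] uses dependent observations. We know of no earlier subexponential exact algorithm for (2), nor of a lower bound for it with two attributes.

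Exact questions about all contexts can be answered by compiling Naïve Bayes into a decision diagram, as Chan and Darwiche [7] do. Their size bound is exponential in the number of attributes. We use instead a thinning step from approximation schemes for Subset Sum [16,5], and show that for frequency estimates it introduces no error.

## 4 Finding the Decision Boundaries of Naïve Bayes

A border between adjacent bins $V'$ and $V''$ is *active* if the predictions on $V'\times T$ and $V''\times T$ differ for some context $T$. It is *reversing* if, for some context and some two classes, the first class scores strictly higher on one side and strictly lower on the other. Thus a border is reversing exactly when it fails the pruning criterion of [10, Sect. 4.2] in some context.

### 4.1 The Coarsest Faithful Discretization

Call $D$ *faithful* if Naïve Bayes trained on its intervals agrees on every atom with Naïve Bayes trained on the bins. Removing a cut point changes the probability estimates. Nevertheless, all inactive borders of all attributes can be removed together.

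**Lemma 1.** *A discretization is faithful if and only if it contains every active border. Every faithful discretization has the smallest estimated error among all discretizations. If no atom has a tie for the highest score, the converse also holds.*

*Proof.* If an active border is missing, some cell contains two atoms with different predictions, so $D$ is not faithful.

Suppose that none is missing. Any two atoms of a cell are joined by steps across inactive borders, so they have the same prediction $y$. The score vectors that yield $y$ are defined by $s_y>s_{y'}$ for $y'<y$ and $s_y\ge s_{y'}$ for $y'>y$. They are closed under addition, so the cell also has prediction $y$.

The highest score of a cell is at most the sum of the highest scores of its atoms. Equality holds exactly when one class is maximal in all of these atoms. This is so in every cell of a faithful discretization. Without ties, it forces the atoms of each cell to have the same prediction, so that $D$ contains all active borders. ∎

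### 4.2 Examining All Contexts in Polynomial Time

Let $\theta=1+1/m^2$. An interval of positive reals is *wide* if it contains $[x,\theta x]$ for some $x>0$. Two finite sets of positive reals are *equivalent* if they meet the same wide intervals. We write $RF=\{\rho f:\rho\in R,\ f\in F\}$.

**Lemma 2.** *If $R$ and $R'$ are equivalent, then so are $RF$ and $R'F$ for every finite set $F$ of positive reals. From a sorted set $R\subseteq[a,b]$ one can extract in linear time an equivalent subset of size $O(1+m^2\log(b/a))$.*

*Proof.* The set $RF$ meets $I$ exactly when $R$ meets $I/f$ for some $f\in F$. If $I$ is wide, so is $I/f$. This proves the first claim.

For the second, scan $R$ with a stack and delete $\rho_2$ whenever three consecutive remaining elements satisfy $\rho_1<\rho_2<\rho_3<\theta\rho_1$. An interval containing $\rho_2$ but neither of its neighbors lies within $(\rho_1,\rho_3)$ and is not wide. Hence each deletion preserves equivalence. In the final list, the elements grow by a factor of at least $\theta$ in every two steps. ∎

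**Theorem 1.** *For any number of attributes and classes, all reversing borders can be found in polynomial time. For two classes, so can all active borders, and hence the unique coarsest faithful discretization. Given the bin counts, the algorithm uses $\widetilde O(c^2nSm^2)$ arithmetic operations on numbers of $O(n\log m)$ bits.*

*Proof.* Fix two classes $y,y'$, and write $(\alpha,\beta)$ for their counts in a bin. Let $F_j$ be the set of ratios $\alpha/\beta$ over the bins of $A_j$ with $\alpha,\beta>0$, and put

$$R_i=\kappa\prod_{j\ne i}F_j,\qquad \kappa=(m_{y'}/m_y)^{n-1}.$$

Each context for $A_i$ in which all counts of the two classes are positive gives an element $\rho\in R_i$. By (1), comparing the two scores in a bin of $A_i$ then amounts to comparing $\rho\alpha$ with $\beta$. Call $\beta/\alpha\in[0,\infty]$ the threshold of the bin.

A strict reversal of this pair is impossible if the context has a zero count, if one of the two bins has counts $(0,0)$, or if their thresholds are equal. For thresholds $r<r'$, it occurs exactly when $R_i$ meets $(r,r')$.

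Activity for two classes, $y=1$ and $y'=2$, is similar. A context with some $\beta=0$ always yields class 1. A context with all $\beta>0$ and some $\alpha=0$ yields class 1 exactly in the bins of threshold zero. So a border is active exactly when its thresholds differ, say $r<r'$, and one of the following holds:

1. $R_i$ meets $[r,r')$;
2. $r=0$ and another attribute has a bin with $\alpha=0$.

The second condition is checked directly.

Every interval $(r,r')$ that occurs here is wide. This is clear if $r=0$ or $r'=\infty$. Otherwise $r'/r=\beta'\alpha/(\alpha'\beta)$ is a fraction greater than one, and its denominator is at most $m_ym_{y'}\le m^2/4$. Thus $r'/r\ge1+4/m^2>\theta$. Any set equivalent to $R_i$ therefore answers all our questions exactly.

We construct these sets recursively. A call for a set $I$ of attributes receives a sorted set equivalent to $\kappa\prod_{j\notin I}F_j$. The first call receives $\{\kappa\}$. The call splits $I$ into halves. For each half, it multiplies its set by the sets $F_j$ of the other half, one at a time, sorting and applying Lemma 2 after each multiplication, and then recurses.

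All elements lie in $[\kappa m^{-n},\kappa m^n]$ and have $O(n\log m)$ bits. Every thinned set thus has $O(nm^2\log m)$ elements. Each $F_j$ is used at most once on each of $\lceil\log_2n\rceil$ levels, and $\sum_j|F_j|\le S$. Each border then needs one binary search. Repeating this for all class pairs gives the stated bound, and Lemma 1 gives the discretization. ∎

By Lemma 1, for two classes and no tied atoms, Theorem 1 also finds the fewest cut points that attain the minimum estimated error.

### 4.3 Limits of Exact Pruning

The factor $m^2$ comes from the least distance between two frequency ratios. We show that it cannot be avoided. Abboud et al. [1] proved that, under SETH, Subset Sum with $N$ items and target $U$ cannot be solved in time $U^{1-\varepsilon}N^{O(1)}$ for any $\varepsilon>0$.

**Theorem 2.** *Under SETH, for no $\varepsilon>0$ can one decide in time $m^{2-\varepsilon}S^{O(1)}$ whether a given border is active, or whether it is reversing, even for two classes.*

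*Proof.* Let the items be $x_1,\dots,x_N\le U$. We may assume $U\ge N$, since otherwise dynamic programming takes time polynomial in $N$. Put $H=\lceil10\sqrt{NU}\rceil$.

Every $x\in[0,2]$ is within $1/H^2$ of a number

$$\ln\frac{p}{2H}-\ln\frac{q+1}{q} \tag{3}$$

with positive integers $p,q=O(H)$. Indeed, for $H\le q\le3H$, the numbers $x+\ln(1+1/q)$ have gaps of at most $1/H^2$ and span an interval of length at least $1/(2H)$. This interval contains $\ln(p/2H)$ for some $p\ge2H$. Suitable $p$ and $q$ are found by binary search.

For item $j$, approximate $x_j/U$ by (3). Create an attribute with two bins, whose counts are $(q_j+1,q_j)$ and $(p_j,2H)$. The second bin represents choosing the item. Let $b=\sum_j\ln(1+1/q_j)\le1$.

The tested border belongs to a further attribute. Its bins have thresholds $r=(g+2)/(g+1)$ and $r'=(g+1)/g$, where $g=\lceil\sqrt U\rceil$. The interval $(\ln r,\ln r')$ has length between $1/(9U)$ and $1/U$, and its midpoint $\nu$ lies in $(0,1)$.

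Approximate $1+b-\nu$ by (3), and add two attributes with one bin each, with counts $(2H,p)$ and $(q+1,q)$. Finally, append class-uniform bins to all attributes so that $m_1=m_2=O(H)$.

A context containing a class-uniform bin cannot make the tested border active or reversing. Every other context corresponds to a subset of the items. If the subset has sum $\sigma$, then

$$\left|\ln\rho-\nu-\frac{\sigma-U}{U}\right|\le\frac{N+1}{H^2}<\frac1{20U}.$$

Hence $\rho\in(r,r')$ if $\sigma=U$, and $\rho\notin[r,r']$ otherwise. Since $m=O(\sqrt{NU})$ and $S=O(N)$, the claim follows. ∎

With more classes, the order of two classes can change while a third one wins. Activity then becomes harder than reversal. The next proof uses the standard prime encoding for Subset Product [12], and it relies on our tie-breaking rule.

**Theorem 3.** *For three classes, deciding whether a given border is active is NP-complete.*

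*Proof.* A context is a certificate. For hardness, take an instance of Exact Cover by 3-Sets, assign the first primes to its elements, and let $\Pi$ be their product.

For each element with prime $p$, create an attribute with one bin of counts $(p,1,p^2)$. For each set whose primes have product $x$, create an attribute with bins $(1,1,1)$ and $(x,x^2,1)$. The tested border lies between bins $(1,1,1)$ and $(1,2,2)$ of one more attribute. Append class-uniform bins to make all class sizes equal. The sample has polynomial size.

A context containing a class-uniform bin gives the same prediction on both sides of the border. Any other context contributes the factors $(X\Pi,X^2,\Pi^2)$, where $X$ is the product over the chosen sets. If $X\ne\Pi$, the same class, 2 or 3, wins on both sides. If $X=\Pi$, the prediction changes from 1 to 2. Finally, $X=\Pi$ holds exactly when the chosen sets form an exact cover. ∎

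## 5 Optimal Discretization with a Bounded Number of Cut Points

When $k$ is smaller than the number of active borders, some predictions must change. We first give an exact algorithm for optimal discretization and then prove that its exponent is the right one for two classes.

### 5.1 A Subexponential Algorithm

Write the class count vector of an interval as a positive integer multiple of a *primitive* vector, one whose entries have greatest common divisor one. The *profile* of a discretized attribute assigns to each primitive vector $p$ the sum $\mu(p)$ of these multipliers over all intervals with direction $p$. Thus the profile pools intervals with equal class distributions, whether or not they are adjacent. It is an integer form of Blackwell's standard measure [4].

For two classes, listing the vectors $\mu(p)p$ by slope gives a convex lattice chain. The following bound is known from the enumeration of such chains and of lattice zonotopes [2,21,3]. We include a short proof.

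**Lemma 3.** *For fixed $c$, there are $2^{O(m^{c/(c+1)})}$ profiles on at most $m$ examples.*

*Proof.* Let $|p|$ be the sum of the entries of $p$. Every profile satisfies $\sum_p\mu(p)|p|\le m$. For any $\tau>0$, the number of profiles is therefore at most

$$e^{\tau m}\prod_{p\in\mathbb N^c\setminus\{0\}}\bigl(1-e^{-\tau|p|}\bigr)^{-1}.$$

At most $c\,l^{c-1}$ vectors have $|p|=l$. The logarithm of the product is thus at most

$$\sum_{j\ge1}\frac1j\sum_{l\ge1}c\,l^{c-1}e^{-j\tau l}=\sum_{j\ge1}\frac1j\,O\bigl((j\tau)^{-c}\bigr)=O(\tau^{-c}).$$

Take $\tau=m^{-1/(c+1)}$. ∎

**Theorem 4.** *For fixed $c$, optimal discretization can be solved for all $k$ in total time $2^{O(nm^{c/(c+1)})}$.*

*Proof.* Substituting the profiles $\mu_1,\dots,\mu_n$ into (1) and (2) gives

$$\operatorname{err}(D)=1-\sum_{p_1,\dots,p_n}\Bigl(\prod_i\mu_i(p_i)\Bigr)\max_y\frac{m_y}{m}\prod_i\frac{p_{i,y}}{m_y}.$$

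So the profiles determine the error, through a sum with at most $m^n$ nonzero terms.

Scan each attribute from left to right. For every prefix of its bins and every profile attainable on that prefix, store one partition with the fewest intervals. The entries for a prefix are obtained by appending one interval to the entries for shorter prefixes. This is correct because the new profile depends only on the old profile and the appended interval.

At the end, evaluate all combinations of one stored partition per attribute, and keep the best for each $k$. Lemma 3 bounds the time. ∎

### 5.2 A Sequence of Bins with Two Optimal Partitions

For the lower bound we use two attributes and two classes, with $M$ examples in each class. We describe a bin by a vector $X=(w,s)$ with *weight* $w>0$ and *slope* $s/w\in[-5,5]$. Its class counts are $(5w+s,\,5w-s)$ if it belongs to $A_1$, and $(5w-s,\,5w+s)$ if it belongs to $A_2$. The vector of an interval is the sum of the vectors of its bins.

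The two scores of a cell $X\times Y$ differ by $10|\det(X,Y)|/(2M^2)$, and all scores sum to one. Hence

$$\operatorname{err}(D)=\frac12-\frac{5}{2M^2}\,G(D),\qquad G(D)=\sum_{X}\sum_{Y}|\det(X,Y)|, \tag{4}$$

where $X$ and $Y$ range over the intervals of $A_1$ and $A_2$. Note that $|\det(X,Y)|$ is the product of the two weights and the distance between the two slopes.

We shall place very large bins in each attribute in order to impose a fixed evaluation function on the other. For *labels* $t\in\{-4,\dots,4\}$, define

$$g_t(w,s)=2ts-t^2w,\qquad \varphi(X)=\max_t g_t(X).$$

The differences $g_{t+1}-g_t=2s-(2t+1)w$ decrease with $t$. Their absolute values therefore sum to $2\varphi-g_{-4}-g_4$. That is,

$$\sum_{j\in\{\pm1,\pm3,\pm5,\pm7\}}\bigl|\det\bigl(X,(2,j)\bigr)\bigr|=2\varphi(X)+32w. \tag{5}$$

An *ideal switch* of order $d\ge1$ is a sequence of bins with two halves. The left half has $2d+1$ *heavy* bins, with a *light* bin $(2,0)$ between each two consecutive ones. The right half follows directly. It has $4d+1$ heavy bins, with a light bin $(1,0)$ between each two consecutive ones.

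Two consecutive heavy bins form a *link*. A link has coefficient $-2$ in the left half, $1$ in the right half, and $3/2$ if it joins the halves. For a heavy bin, let $h$ be the sum of the coefficients of its links. Its vector is

$$(100,\ 150-h/2)\ \text{ in the left half},\qquad(100,\ 250+h/2)\ \text{ in the right half}.$$

An *$L$-switch* is obtained from the ideal switch in three steps:

1. Multiply all vectors by $L$.
2. Displace each light bin by at most $L/(1000d)$ in each coordinate, so that the displacements in the two halves have the same sum $e$.
3. Subtract $e$ from the first heavy bin.

The *value* of a partition of an $L$-switch is the sum of $\varphi$ over its intervals, minus $3L$ for each cut. Let $\pi_0$ be the partition that cuts on both sides of every left light bin and nowhere else. Let $\pi_1$ cut on both sides of every right light bin, between the halves, and nowhere else.

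**Lemma 4.** *In every $L$-switch, $\pi_0$ and $\pi_1$ have the same value. Every other partition has a value that is smaller by at least $L/4$.*

*Proof.* Start with the ideal switch and $L=1$. A *labeling* gives each bin $X$ a label $t(X)$. Its value is $\sum_Xg_{t(X)}(X)$, minus 3 for each change of label between adjacent bins.

We have $g_t(w,s)=s^2/w-w(t-s/w)^2$. Since $|h|\le4$, a heavy bin has slope within $0.02$ of $3/2$ on the left and of $5/2$ on the right. In an optimal labeling it therefore has label 1 or 2 on the left, and 2 or 3 on the right. Otherwise, moving its label to the nearest integer to its slope would gain more than 190 and cost at most 6.

Put $z=0$ for a heavy bin with label 2, and $z=1$ for its other possible label. By the choice of its vector, the bin contributes a constant plus $hz$.

A light bin $(w,0)$ with label $t$ costs $wt^2$. Minimizing over its label, and including the label changes, gives the following costs for a link whose ends have states $z,z'$.

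| Link | $z=z'=0$ | $z\ne z'$ | $z=z'=1$ | Formula |
|---|---|---|---|---|
| left | 6 | 5 | 2 | $6-2(z+z')+[z\ne z']$ |
| right | 4 | 6 | 6 | $4+(z+z')+[z\ne z']$ |
| joining | 0 | 3 | 3 | $\frac32(z+z')+\frac32[z\ne z']$ |

The terms $hz$ cancel the linear terms of these costs. What remains is a constant minus a positive penalty for every link with $z\ne z'$. Moreover, when $z=z'$ the best label of the light bin is unique. So there are exactly two optimal labelings:

- $t^0$ gives label 0 to the left light bins and label 2 to all other bins.
- $t^1$ gives label 1 to the whole left half, label 0 to the right light bins, and label 3 to the right heavy bins.

All values are multiples of $1/2$, so every other labeling is worse by at least $1/2$.

Now scale the vectors and the penalty by $L$, and apply the displacements. The value of $t^0$ changes by $g_0(e)+g_2(e)-g_2(e)=0$, and that of $t^1$ by $g_1(e)+g_0(e)-g_1(e)=0$. The maximum norms of all displacements, including $-e$, sum to at most $8L/1000$. Since $|g_t(X)|\le24\|X\|_\infty$, no labeling changes in value by more than $L/4$. Thus $t^0$ and $t^1$ stay tied and lead by at least $L/4$.

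Finally, take any partition and give each of its intervals a best label. The value of the partition is the value of this labeling, minus $3L$ for each cut at which the label does not change. The labels of $t^0$ and $t^1$ change exactly at the cuts of $\pi_0$ and $\pi_1$. So these two partitions attain the optimum, and every other one falls short by at least $L/4$. ∎

We record four facts that follow directly from the definitions:

- An $L$-switch has total weight at most $1000dL$.
- Its heavy bins have weight at least $99L$ and slope below 3.
- Every interval of $\pi_0$ or $\pi_1$ is a single light bin or has slope above 1.
- The reflection $(w,s)\mapsto(w,-s)$ preserves $\varphi$, so Lemma 4 also holds for reflected switches.

### 5.3 A Matching Lower Bound in the Plane

Each switch will represent a variable. Its light bins can be aimed at many different narrow ranges of slopes, one range for each clause. The next lemma provides $N$ such ranges using vectors of length only $O(\sqrt N)$. This is the source of the exponent $2/3$.

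**Lemma 5.** *Fix an integer $K\ge2$. Given $N$, one can find in polynomial time a multiple $L=O(\sqrt N)$ of $2K$ and integer vectors $u_j,v_j$, $1\le j\le N$, with the following properties.*

1. *Each vector has weight at least $L/2$ and slope in $[0,1/K]$. It is within $L/K$ of $(L/2,0)$ in each coordinate.*
2. *For every $j$, $\det(u_j,v_j)=K$.*
3. *The $N$ slope ranges from $u_j$ to $v_j$ have disjoint interiors.*

*Proof.* By Möbius inversion, there are $(6/\pi^2)(\ell/K)^2+O(\ell\log\ell)$ coprime pairs $(p,q)$ with $\ell\le p,q\le(1+1/K)\ell$. Choose an integer $\ell=O(\sqrt N)$ for which there are at least $N$ such pairs, and put $L=2K\ell$.

For each of $N$ pairs, choose integers $0\le a<p$ and $0<b\le q$ with $pb-qa=1$. Take $u=(Kp,a)$ and $v=(Kq,b)$. The first two properties are immediate.

A fraction strictly between the Farey neighbors $a/p$ and $b/q$ has denominator at least $p+q\ge2\ell$ [14]. Hence no range has an endpoint of another in its interior. The fractions are in lowest terms, so different pairs give different ranges. This proves the third property. ∎

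**Theorem 5.** *For two attributes and two classes, optimal discretization is NP-hard under polynomial-time Turing reductions. Under ETH it cannot be solved in time $2^{o(m^{2/3})}$.*

*Proof.* There is a constant bound on the occurrences of each variable under which Max-2-SAT is NP-hard and, assuming ETH, not solvable in time subexponential in the number of clauses. This follows from the sparsification lemma [15], the usual splitting of variables into copies, and the linear-size reduction of [13].

Replace each clause $a\vee b$, where possibly $a=b$, by $a\vee x$ and $b\vee\neg x$ with a new variable $x$. The optimum increases by exactly the original number of clauses. Now every clause has one old variable and one new variable. We assign the old variables to $A_1$ and the new ones to $A_2$. Let there be $N$ clauses, and let the constant $\Delta$ bound the occurrences of a variable.

*The switches.* Apply Lemma 5 with $K=4000\Delta$. A variable with $d$ occurrences gets an $L$-switch of order $d$, reflected if the variable belongs to $A_2$. The partition $\pi_z$ will represent the truth value $z$.

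Each occurrence owns two left and four right light bins. For an occurrence in clause $j$, their vectors are as follows. In $A_2$, these are the vectors after reflection.

| Literal | Left light bins | Right light bins |
|---|---|---|
| negative | $4u_j,\ 4v_j$ | four copies of $u_j+v_j$ |
| positive | two copies of $2(u_j+v_j)$ | $2u_j,\ 2u_j,\ 2v_j,\ 2v_j$ |

Every displacement is at most $4L/K\le L/(1000d)$ in each coordinate. In both halves the vectors of an occurrence sum to $4(u_j+v_j)$, and before displacement they sum to $(4L,0)$. So these are valid switches.

*The attributes.* The *body* of an attribute lists its switches, each preceded by a *separator* bin. The separator is $L(100,400)$ in $A_1$ and $L(100,-400)$ in $A_2$. Let $B=O(NL)$ be the larger of the two body weights, and put $W=10^5\Delta B$.

The body is preceded by a *header* of ten bins. The first two are class-uniform, with slopes $5$ and $-5$. The other eight are the *anchors*

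$$W\cdot(2,j),\qquad j=1,-7,3,-5,5,-3,7,-1,$$

in this order. We choose the class-uniform bins to have weight at least $W$ and to bring both classes, in both attributes, to a common size $M=O(W)$. All counts are integers. Pairing the values of the two attributes arbitrarily within each class gives a sample of size

$$m=2M=O(NL)=O(N^{3/2}).$$

Put $\Lambda=6WL$ and $J(D)=G(D)-\Lambda|D|$. By (4), we can maximize $J$ by solving optimal discretization for every $k\le2m$ and taking the best result. Let $D$ maximize $J$. We show in four steps that $D$ encodes an optimal truth assignment.

By the triangle inequality, adding a cut never decreases $G$. Furthermore, suppose that an interval $Y$ of one attribute has slope strictly between the slopes of $X$ and $X'$ in the other. Then splitting an interval $X+X'$ into $X$ and $X'$ increases $G$ by at least

$$2\min\{|\det(X,Y)|,\ |\det(X',Y)|\}. \tag{6}$$

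*Step 1: $D$ contains all borders within the headers.* Let $D^*$ contain all borders. Between the slopes of any two consecutive header bins lies an anchor slope at distance at least one from both. If $D$ missed their border, (6) would give

$$G(D)\le G(D^*)-4W^2.$$

Every body bin has weight at least $L$, so $|D^*|\le20+2B/L\le3B/L$. Thus $\Lambda|D^*|\le18WB<4W^2$, and we would have $J(D)<J(D^*)$. In particular, the anchors of slopes $\pm7/2$ are intervals of $D$ in both attributes.

*Step 2: $D$ contains both borders of every separator.* A separator in $A_1$ has slope 4. Its neighbors have slope below 3 and weight at least $99L$. Suppose that one of its borders is missing. Using at most two cuts, make the two bins at this border into an interval of their own, and then cut between them. By (6), applied to the anchor of slope $7/2$ in $A_2$, this increases $G$ by at least

$$2\cdot99L\cdot2W\cdot\tfrac12=198WL>3\Lambda.$$

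This contradicts the choice of $D$. For $A_2$ we use the anchor of slope $-7/2$ in $A_1$. Consequently, every header bin and every separator is an interval of $D$.

*Step 3: every switch is partitioned as $\pi_0$ or $\pi_1$.* Vary the partition $\pi$ of one switch and keep the rest of $D$ fixed. Consider the terms of $G$ that pair its intervals with those of the other attribute.

The class-uniform bins contribute a constant, because their slopes are extreme and the determinants do not change sign. By (5), the anchors and the penalty for the cuts of $\pi$ together contribute a constant plus $2W$ times the value of $\pi$. The other body contributes a number between zero and

$$10\cdot1000\Delta L\cdot B<WL/2.$$

By Lemma 4, replacing a partition other than $\pi_0$ and $\pi_1$ by $\pi_0$ gains at least $WL/2$ from the anchors and the penalty. It would therefore increase $J$.

*Step 4: $J$ counts satisfied clauses.* The discretizations described in Steps 1–3 correspond bijectively to truth assignments. Among them, the terms involving a header and the total penalty have a constant sum, since $\pi_0$ and $\pi_1$ have exactly the same value. It remains to consider pairs of body intervals.

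Call a body interval *flat* if it is a single light bin, and *steep* otherwise. Flat intervals have slopes in $[0,1/K]$. Steep intervals have slopes above $1$ in $A_1$ and below $-1$ in $A_2$.

In either attribute, the flat intervals of clause $j$ sum to $4(u_j+v_j)$ under every assignment. Hence the sum of the steep intervals is also constant. Group the body intervals of each attribute into one steep group and one flat group per clause. Every group has a constant sum.

Take one group from each attribute. Unless both belong to the same clause, their slope ranges are ordered, by the above and by Lemma 5. The determinants between the two groups are then all nonnegative or all nonpositive. By bilinearity, their absolute values have a constant sum.

Consider finally the two groups of clause $j$. Parallel vectors within a group may be added without changing $G$. By the table, a true literal is then represented by the two vectors $4u_j$ and $4v_j$, and a false literal by the single vector $4(u_j+v_j)$. The contribution of the clause is

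$$\begin{aligned}
2\,|\det(4u_j,4v_j)|&=32K&&\text{if both literals are true},\\
|\det(4u_j,4u_j+4v_j)|+|\det(4v_j,4u_j+4v_j)|&=32K&&\text{if exactly one is true},
\end{aligned}$$

and zero if both are false.

Thus $J$ equals a constant plus $32K$ times the number of satisfied clauses, and $D$ gives an optimal assignment. The reduction takes polynomial time. Since $m^{2/3}=O(N)$, an algorithm with running time $2^{o(m^{2/3})}$ would contradict ETH. ∎

Attributes with a single bin do not affect the scores. Theorems 4 and 5 therefore match, for two classes, at every fixed $n\ge2$.

The construction has two further consequences. First, all its errors are multiples of $1/(2M^2)$. Unless P = NP, no algorithm can approximate optimal discretization within additive error $\varepsilon$ in time polynomial in $m$ and $1/\varepsilon$.

Second, we may replace each class by all $M^2$ pairs of its $A_1$-values and $A_2$-values. The estimates (1) are unchanged and now equal the empirical distribution. So minimizing the training error of Naïve Bayes with $k$ cut points is NP-hard even on two-attribute samples that satisfy the independence assumption exactly.

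## 6 Conclusion

Probabilities estimated by counting have limited resolution, and both of our algorithms rest on this fact. Distinct frequency ratios cannot be very close. As a result, the decision boundaries of a two-class Naïve Bayes classifier can be identified over all contexts in polynomial time. Also, a sample supports only a limited number of profiles. As a result, for two classes and a fixed number of attributes, the estimated error can be minimized under any bound on the number of cut points in time $2^{O(m^{2/3})}$. Under ETH this is optimal up to the constant in the exponent.

For $c\ge3$ classes we do not know whether the exponent $c/(c+1)$ of Theorem 4 is optimal. Nor do we know whether Theorem 3 remains true for samples without tied scores. The practical value of exact pruning on real data also remains to be measured.

## References

1. Abboud, A., Bringmann, K., Hermelin, D., Shabtay, D.: SETH-based lower bounds for Subset Sum and bicriteria path. In: Proc. 30th ACM-SIAM Symposium on Discrete Algorithms (2019) 41–57
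2. Bárány, I.: The limit shape of convex lattice polygons. Discrete Comput. Geom. **13** (1995) 279–295
3. Bárány, I., Bureaux, J., Lund, B.: Convex cones, integral zonotopes, limit shape. Adv. Math. **331** (2018) 143–169
4. Blackwell, D.: Comparison of experiments. In: Proc. Second Berkeley Symposium on Mathematical Statistics and Probability (1951) 93–102
5. Bringmann, K., Nakos, V.: A fine-grained perspective on approximating Subset Sum and Partition. In: Proc. 32nd ACM-SIAM Symposium on Discrete Algorithms (2021)
6. Călinescu, G., Dumitrescu, A., Karloff, H.J., Wan, P.-J.: Separating points by axis-parallel lines. Int. J. Comput. Geom. Appl. **15** (2005) 575–590
7. Chan, H., Darwiche, A.: Reasoning about Bayesian network classifiers. In: Proc. 19th Conference on Uncertainty in Artificial Intelligence (2003) 107–115
8. Chlebus, B.S., Nguyen, S.H.: On finding optimal discretizations for two attributes. In: Rough Sets and Current Trends in Computing. LNAI 1424, Springer (1998) 537–544
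9. Elomaa, T., Rousu, J.: General and efficient multisplitting of numerical attributes. Mach. Learn. **36** (1999) 201–244
10. Elomaa, T., Rousu, J.: On decision boundaries of naïve Bayes in continuous domains. In: Proc. PKDD 2003. LNAI 2838, Springer (2003) 144–155
11. Fayyad, U.M., Irani, K.B.: On the handling of continuous-valued attributes in decision tree generation. Mach. Learn. **8** (1992) 87–102
12. Garey, M.R., Johnson, D.S.: Computers and Intractability. W.H. Freeman, San Francisco (1979)
13. Garey, M.R., Johnson, D.S., Stockmeyer, L.: Some simplified NP-complete graph problems. Theor. Comput. Sci. **1** (1976) 237–267
14. Hardy, G.H., Wright, E.M.: An Introduction to the Theory of Numbers, Fifth Edition. Oxford University Press (1979)
15. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63** (2001) 512–530
16. Kellerer, H., Mansini, R., Pferschy, U., Speranza, M.G.: An efficient fully polynomial approximation scheme for the Subset-Sum problem. J. Comput. Syst. Sci. **66** (2003) 349–370
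17. Kozma, L., Tan, J.: Exact algorithms for optimal discretization. arXiv:2608.25197 (2026)
18. Kratsch, S., Masařík, T., Muzi, I., Pilipczuk, M., Sorge, M.: Optimal discretization is fixed-parameter tractable. In: Proc. 32nd ACM-SIAM Symposium on Discrete Algorithms (2021); arXiv:2003.02475
19. Rousu, J.: Optimal multivariate discretization for naive Bayesian classifiers is NP-hard. Tech. Rep. C-2003-8, Dept. of Computer Science, Univ. of Helsinki (2003)
20. Tsitsiklis, J.N., Athans, M.: On the complexity of decentralized decision making and detection problems. IEEE Trans. Autom. Control **30** (1985) 440–446
21. Vershik, A.M.: The limit shape of convex lattice polygons and related topics. Funct. Anal. Appl. **28** (1994) 13–20
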